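\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\bH}{\mathbb H}
\newcommand{\bS}{\mathbb S}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\tv}{\mathrm{tv}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the stationarity theorem for the\\ conditional BEKK matrix-F model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Zhou, Jiang, Zhu and Li on the strict stationarity, positive Harris recurrence and geometric ergodicity of the conditional BEKK matrix-F (CBF) model. The assumptions are theirs: the i.i.d.\ positive definite innovations have a density, their mean is the identity and is interior to their support, and a coefficient matrix has spectral radius below one. The original proof uses semi-polynomial Markov chains, a theory built on algebraic geometry. We write the state as a linear autoregression in the forecast errors, after which the Cayley--Hamilton theorem and Scheff\'e's lemma take the place of that theory. The recurrence and ergodicity statements hold on an explicit affine slice of the positive semidefinite states, and convergence of the state in total variation fails from every point outside it. For matrix-F innovations, the observed series converges geometrically from all positive semidefinite initial values.
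\end{abstract}

\section{Introduction}

Forecasts of realized covariance (RCOV) matrices are a basic input in portfolio choice and risk control. A convenient way to keep them positive definite is to combine the BEKK recursion of Engle and Kroner (1995) with a positive definite innovation. Golosnoy et al.\ (2012) did so with the Wishart distribution. Zhou et al.\ (2022) allowed heavier tails through the matrix-F distribution, and called the result the conditional BEKK matrix-F (CBF) model. Their main probabilistic result, Theorem 2.1 in the arXiv version, gives strict stationarity, positive Harris recurrence and geometric ergodicity for a general innovation density. It supplies the stationarity and ergodicity assumed in their estimation and testing theory, and it is the theorem reproved here.

The difficulty is that the Markov state contains lagged conditional means, which receive no noise of their own. The state may therefore live on a set of lower dimension. Two lines of work deal with this. The first uses algebraic geometry. Boussama et al.\ (2011) extended the polynomial chains of Mokkadem (1990) to semi-polynomial chains in order to treat BEKK GARCH models. They take the Zariski closure of an orbit, show that it is an irreducible variety, equip its regular part with a Hausdorff measure, and obtain irreducibility of the chain from results on dominating regular maps. A Lyapunov function and the theory in Meyn and Tweedie (2009) then finish the argument. Zhou et al.\ (2022, Remark 1) report that their proof follows this route, with further complications caused by the matrix-valued observations. The second line uses coupling; see Doukhan and Neumann (2019) and Doukhan et al.\ (2020). It covers nonlinear recursions, but it needs a quantitative total variation bound on the conditional laws, which a general density does not provide. The mixing rate in Doukhan and Neumann (2019) is also subgeometric.

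Our contribution has three parts. First, we prove the theorem under its original density, support and spectral radius conditions, using only linear algebra and basic probability. The state is a \emph{linear} function of the initial value and the forecast errors, and these errors have a joint density. A small change of initial value within the state space can thus be absorbed by a small translation of the errors, which changes their law little. This is Lemma \ref{lem:cont} below, and it replaces all of the algebraic geometry. The same linear formula shows that the trace is a Lyapunov function. Second, under the same conditions, we find exactly the initial values from which the state converges in total variation. Third, for matrix-F innovations, we show that the observed series converges geometrically from the remaining initial values too.

Several ingredients are borrowed. Writing a GARCH recursion in terms of forecast errors goes back to Bollerslev (1986), and Golosnoy et al.\ (2012) used this device for moments. The controllability subspace is standard for linear state space models with i.i.d.\ noise (Meyn and Tweedie, 2009, Chapters 4 and 6). The plan of combining an attracting point, continuity near it and a drift inequality is that of Mokkadem (1990) and Boussama et al.\ (2011). Proposition 3.2 of the latter also approximates the density by a continuous function. Our last step is the contraction argument of Hairer and Mattingly (2011), with a pairwise overlap condition as in Hairer et al.\ (2011). We write it out, so that no ergodic theorem for Markov chains is quoted.

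Section 2 sets up the model and states the theorem. Section 3 discusses arbitrary initial values, and Section 4 concludes. The main proof is in Appendix A. Appendix B proves the result of Section 3 and is not needed for the main theorem.

We use the following notation. $\bS$ is the space of real symmetric $n\times n$ matrices, with its Lebesgue measure and the positive semidefinite order $\preceq$. For a matrix $A$, we write $A'$ for the transpose, $\|A\|$ for the Frobenius norm and $\rho(A)$ for the spectral radius. For a signed measure $\mu$, $\|\mu\|_{\tv}$ is the total mass of $|\mu|$, so two probability measures are at distance at most $2$. The constant $C$ depends only on the model and may change from line to line.

\section{Model and Properties}

\subsection{Model specification}

Let $\{\Delta_t\}$ be i.i.d.\ positive definite $n\times n$ matrices with law $\Gamma$, $E\|\Delta_t\|<\infty$ and $E\Delta_t=I_n$. The model is
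\begin{align}
Y_t&=\Sigma_t^{1/2}\Delta_t\Sigma_t^{1/2},\label{eq:Y}\\
\Sigma_t&=\Omega+\sum_{i=1}^P\sum_{k=1}^K A_{ki}Y_{t-i}A_{ki}'
+\sum_{j=1}^Q\sum_{k=1}^K B_{kj}\Sigma_{t-j}B_{kj}',\label{eq:Sigma}
\end{align}
where $P\ge1$, $Q\ge0$, $\Omega$ is positive definite, the $A_{ki}$ and $B_{kj}$ are real $n\times n$ matrices, and $\Delta_t$ is independent of $\{(Y_s,\Sigma_s):s<t\}$. In the CBF model $\Gamma$ is matrix-F, but in this section it is general. Put $M=\max(P,Q)$. The state
\[
X_t=(Y_t,\dots,Y_{t-P+1};\ \Sigma_t,\dots,\Sigma_{t-Q+1})
\]
is a Markov chain on the cone $\bH_+$ of points of $\bH=\bS^{P+Q}$ whose blocks are positive semidefinite. We denote its kernel by $\cP$. From any $X_0\in\bH_+$ we have $\Sigma_t\succeq\Omega$ for all $t\ge1$.

The conditions of Zhou et al.\ (2022) are:
\begin{itemize}
\item[(H1)] $\Gamma$ has a Lebesgue density $f$ on $\bS$;
\item[(H2)] $I_n$ is an interior point of the support of $\Gamma$;
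\item[(H3)] $\rho\big(\sum_{i,k}A_{ki}\otimes A_{ki}+\sum_{j,k}B_{kj}\otimes B_{kj}\big)<1$.
\end{itemize}

\subsection{Linear representation}

For $z=(y_1,\dots,y_P;s_1,\dots,s_Q)\in\bH$ and $u\in\bS$, define the linear maps
\begin{align*}
\ell(z)&=\sum_{i,k}A_{ki}y_iA_{ki}'+\sum_{j,k}B_{kj}s_jB_{kj}',\\
\Phi z&=\big(\ell(z),y_1,\dots,y_{P-1};\ \ell(z),s_1,\dots,s_{Q-1}\big),\qquad Gu=(u,0,\dots,0).
\end{align*}
The second group of blocks is absent when $Q=0$. The matrix in (H3) represents the map $\cC(D)=\ell(D,\dots,D)$. Hence, under (H3), the series $S=\sum_{k\ge0}\cC^k(\Omega)$ converges, and $S=\Omega+\cC(S)\succeq\Omega$. Set
\[
\bar x=(S,\dots,S),\qquad Z_t=X_t-\bar x,\qquad
U_t=Y_t-\Sigma_t=\Sigma_t^{1/2}(\Delta_t-I_n)\Sigma_t^{1/2}.
\]
Equation \eqref{eq:Sigma} says that $\Sigma_t=S+\ell(Z_{t-1})$. Therefore $Z_t=\Phi Z_{t-1}+GU_t$, and
\begin{equation}\label{eq:lin}
Z_t=\Phi^tZ_0+L_t(U_1,\dots,U_t),\qquad\text{where}\quad
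L_t(u_1,\dots,u_t)=\sum_{s=1}^t\Phi^{t-s}Gu_s .
\end{equation}

Let $d=\dim\bH$, and let $\cR$ be the range of $L_d$. By the Cayley--Hamilton theorem, $\cR$ contains the range of every $L_t$, and $\Phi\cR\subseteq\cR$. Our state space is
\[
\cX=\{x\in\bH_+:\ \Phi^d(x-\bar x)\in\cR\}.
\]
It is closed and contains $\bar x$. By \eqref{eq:lin}, a chain started in $\cX$ stays in $\cX$.

\subsection{Stationarity}

Let $V(x)$ be the sum of the traces of the blocks of $x$.

\begin{thm}\label{thm:main}
Suppose that model \eqref{eq:Y}--\eqref{eq:Sigma} satisfies {\rm(H1)--(H3)}.

{\rm(i)} There is a strictly stationary solution, and it is unique in law. It satisfies $E\|Y_t\|<\infty$, its $\Sigma_t$ is almost surely a function of $\{Y_s:s<t\}$, and the law $\pi$ of its state is carried by $\cX$.

{\rm(ii)} The chain $\{X_t\}$ on $\cX$ is positive Harris recurrent and geometrically ergodic. More precisely, there is $\lambda\in(0,1)$ such that
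\begin{equation}\label{eq:geo}
\|\cP^t(x,\cdot)-\pi\|_{\tv}\le C\,(1+V(x))\,\lambda^t\qquad(x\in\cX,\ t\ge0).
\end{equation}

{\rm(iii)} If $x\in\bH_+\setminus\cX$, then $\|\cP^t(x,\cdot)-\pi\|_{\tv}=2$ for every $t$.
\end{thm}

\begin{rem}
Parts (i) and (ii) contain Theorem 2.1 of Zhou et al.\ (2022). That statement speaks of $Y_t$, which in general is not Markov, and it does not name a state space. We read it as in Boussama et al.\ (2011, Theorem 2.4), on which it is modeled: recurrence and ergodicity refer to $X_t$ on a suitable invariant set. By (iii), every set on which geometric ergodicity holds lies inside $\cX$, so (ii) covers every valid choice. In particular it covers the choice made by the semi-polynomial method, since \eqref{eq:lin} puts the orbit of $\bar x$, and hence its Zariski closure, inside $\bar x+\cR$.
\end{rem}

\begin{rem}
Often $\cR=\bH$, and then $\cX=\bH_+$. This is so when $Q=0$, as in the CBF-HAR model of Zhou et al.\ (2022), because $\Phi^{j-1}Gu$ has $u$ in block $j$ and zeros after it. It is also so when $P=Q=K=1$ and $A_{11}$ is invertible, because $Gu=(u;0)$ and $\Phi Gu=(A_{11}uA_{11}';A_{11}uA_{11}')$.
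\end{rem}

Integrating \eqref{eq:geo} against $\pi$ shows that the stationary solution is geometrically $\beta$-mixing, and hence ergodic. The proof uses (H2) only through the weaker fact that $I_n$ belongs to the support of $\Gamma$.

\section{Arbitrary Initial Values}

One may ask whether $Y_t$ alone converges geometrically from initial values outside $\cX$. Conditions (H1)--(H3) do not imply this, as the following variant of Example 2.7 in Boussama et al.\ (2011) shows. Take $n=P=Q=K=1$, $A_{11}=0$, $B_{11}^2=\Omega=1/2$ and $\Sigma_0=2$. Then $Y_t=(1+2^{-t})\Delta_t$, while the stationary law of $Y_t$ is $\Gamma$. Let $\Gamma$ have mean one and a density that is positive exactly on $(1/2,\infty)$, with $\Gamma((1/2,1/2+h))=1/\log(1/h)$ for small $h$. For large $t$, the event $\{Y_t<1/2+2^{-t-1}\}$ has probability zero, but its stationary probability is $1/((t+1)\log2)$.

This cannot happen in the CBF model itself. There, for some $\nu_1,\nu_2>n+1$, the conditional density of $Y_t$ at a positive definite $y$ is
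\begin{equation}\label{eq:F}
c_\nu\,\frac{(\det\Sigma_t)^{\nu_2/2}\,(\det y)^{(\nu_1-n-1)/2}}
{\det(\Sigma_t+\kappa y)^{(\nu_1+\nu_2)/2}},\qquad \kappa=\frac{\nu_1}{\nu_2-n-1},
\end{equation}
where $c_\nu$ does not depend on $\Sigma_t$. Conditions (H1) and (H2) then hold automatically.

\begin{thm}\label{thm:F}
Suppose that the innovations are matrix-F as in \eqref{eq:F} and that {\rm(H3)} holds. Then there is $\lambda_1\in(0,1)$ such that, for every initial value $x\in\bH_+$, the law of $(Y_{t+1},Y_{t+2},\dots)$ is within $C_x\lambda_1^t$ of its stationary law in total variation, where $C_x<\infty$.
\end{thm}

\section{Concluding Remarks}

Under (H1)--(H3), the single formula \eqref{eq:lin} gives the state space, the drift inequality and the overlap of transition laws for the CBF model. The argument works because $Y_t$ has a conditional density on the whole space $\bS$ on which the recursion is linear. In this respect matrix-valued observations make the problem easier. In the BEKK GARCH model for return vectors with $n\ge2$, the recursion is driven by rank-one matrices, which have no such density. Our proof therefore does not replace that of Boussama et al.\ (2011) for their model.

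\appendix
\section{Proof of Theorem \ref{thm:main}}

For $D\in\bS$, let $|D|$ be the least $a\ge0$ with $-aS\preceq D\preceq aS$. This is the spectral norm of $S^{-1/2}DS^{-1/2}$. For $z\in\bH$, let $|z|$ be the largest norm of a block. Let $\Psi=\Phi-G\ell$, so that $\Psi z$ is $\Phi z$ with its first block set to zero, and
\begin{equation}\label{eq:filter}
Z_t=\Psi Z_{t-1}+G(Y_t-S).
\end{equation}

\begin{lem}\label{lem:drift}
There is $r\in(0,1)$ such that $|\Phi^tz|$ and $|\Psi^tz|$ are at most $r^{\lfloor t/M\rfloor}|z|$ for all $z\in\bH$ and $t\ge0$. Moreover,
\begin{equation}\label{eq:drift}
\cP^tV(x)\le V(\bar x)+C\,r^{\lfloor t/M\rfloor}\,(1+V(x))\qquad(x\in\bH_+,\ t\ge0).
\end{equation}
\end{lem}

\begin{proof}
Since $\Omega$ is positive definite, $\cC(S)=S-\Omega\preceq rS$ for some $r\in(0,1)$. The map $\ell$ is monotone in each block, so $|\ell(z)|\le r|z|$. Thus $\Phi$ and $\Psi$ shift the blocks of $z$ and insert new blocks of norm at most $r|z|$. After $M$ steps no original block is left, which gives the first claim.

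Since $E\Delta_t=I_n$, induction shows that $X_t$ is integrable and $E_xU_t=0$. As $V$ is linear, \eqref{eq:lin} gives $\cP^tV(x)=V(\bar x)+V(\Phi^t(x-\bar x))$. Finally, $|x|\le CV(x)$ on $\bH_+$.
\end{proof}

\begin{lem}\label{lem:cont}
$\|\cP^d(x,\cdot)-\cP^d(\bar x,\cdot)\|_{\tv}\to0$ as $x\to\bar x$ in $\cX$.
\end{lem}

\begin{proof}
Fix a linear right inverse $J:\cR\to\bS^d$ of $L_d$. For $x\in\cX$ put $h_x=J\Phi^d(x-\bar x)$, so that $h_x\to h_{\bar x}=0$. With $U=(U_1,\dots,U_d)$ and $X_0=x$, formula \eqref{eq:lin} becomes
\[
X_d=\bar x+L_d(U+h_x).
\]
Applying a fixed map does not increase total variation distance, so it suffices to compare the laws of $U+h_x$.

Suppose first that $f$ is continuous on $\bS$. The linear map $D\mapsto\sigma^{1/2}D\sigma^{1/2}$ on $\bS$ has Jacobian $(\det\sigma)^{(n+1)/2}$. Multiplying conditional densities, we find that $U$ has density
\[
p(x,u)=\prod_{t=1}^d(\det\sigma_t)^{-(n+1)/2}\,f\big(I_n+\sigma_t^{-1/2}u_t\sigma_t^{-1/2}\big),
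\]
where $\sigma_t=S+\ell\big(\Phi^{t-1}(x-\bar x)+L_{t-1}(u_1,\dots,u_{t-1})\big)$ and $L_0=0$. This formula applies on the open set of $(x,u)$ where all $\sigma_t$ are positive definite. There $p$ is continuous, and elsewhere $p=0$. Hence $p(x,u-h_x)\to p(\bar x,u)$ whenever $p(\bar x,u)>0$. Both functions are probability densities in $u$, so dominated convergence gives, as in Scheff\'e's lemma,
\[
\int\big|p(\bar x,u)-p(x,u-h_x)\big|\,du=2\int\big(p(\bar x,u)-p(x,u-h_x)\big)^+du\longrightarrow0 .
\]
This proves the lemma for continuous $f$. We have used neither (H2) nor the mean of $\Gamma$.

For general $f$ and $\eta>0$, choose a continuous probability density $g$, supported in the positive definite cone, with $\int|f-g|\le\eta$. The state $X_d$ is a fixed function of $x$ and $\Delta_1,\dots,\Delta_d$. Replacing $f$ by $g$ therefore moves $\cP^d(x,\cdot)$ by at most $d\eta$, for every $x$. The upper limit in the lemma is thus at most $2d\eta$, and $\eta$ is arbitrary.
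\end{proof}

\begin{lem}\label{lem:overlap}
Let $R>0$ and $\cX_R=\{x\in\cX:V(x)\le R\}$. For every sufficiently large $m$, there is $\alpha\in(0,1]$ such that
\[
\|\cP^m(x_1,\cdot)-\cP^m(x_2,\cdot)\|_{\tv}\le2-\alpha\qquad(x_1,x_2\in\cX_R).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:cont}, choose $\delta>0$ such that $\cP^d(y,\cdot)$ is within $1/2$ of $\cP^d(\bar x,\cdot)$ whenever $y\in\cX$ and $|y-\bar x|\le2\delta$. The set $\cX_R$ is compact. By Lemma \ref{lem:drift}, $|\Phi^k(x-\bar x)|\le\delta$ on $\cX_R$ once $k=m-d$ is large.

Now $Z_k$ is a continuous function of $(x,\Delta_1,\dots,\Delta_k)$, and it equals $\Phi^k(x-\bar x)$ when every $\Delta_t=I_n$. By uniform continuity on compact sets, there is a neighborhood $O$ of $I_n$ such that $|Z_k|\le2\delta$ whenever $x\in\cX_R$ and $\Delta_1,\dots,\Delta_k\in O$. This event has probability $\alpha=\Gamma(O)^k$, which is positive by (H2). Conditionally on it, the law of $X_m$ is within $1/2$ of $\cP^d(\bar x,\cdot)$ for every $x\in\cX_R$. The distance in the lemma is therefore at most $\alpha\cdot1+(1-\alpha)\cdot2$.
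\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Geometric ergodicity.} This step follows Hairer and Mattingly (2011). Put $b=V(\bar x)+1$. Choose $m$ so large that \eqref{eq:drift} gives $\cP^mV\le V/2+b$ and Lemma \ref{lem:overlap} applies with $R=8b$. Let $\beta=\alpha/(4b)$ and $\|\mu\|_\beta=\int(1+\beta V)\,d|\mu|$. For $x_1,x_2\in\cX$ and $v=V(x_1)+V(x_2)$,
\[
\|\cP^m(x_1,\cdot)-\cP^m(x_2,\cdot)\|_\beta
\le\|\cP^m(x_1,\cdot)-\cP^m(x_2,\cdot)\|_{\tv}+\beta(v/2+2b).
\]
If $v\le8b$, the right side is at most $2-\alpha/2+\beta v/2$. If $v>8b$, it is at most $2+3\beta v/4$, and $\beta v>2\alpha$. In both cases it is at most $\gamma(2+\beta v)$, where $\gamma=1-\alpha/8$.

Let $\mathcal M$ be the set of probability measures on $\cX$ that integrate $V$. It is complete for $\|\cdot\|_\beta$, and $\cP$ maps it into itself. For mutually singular $\mu_1,\mu_2\in\mathcal M$, integrating the last bound against $\mu_1\otimes\mu_2$ gives
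\[
\|\mu_1\cP^m-\mu_2\cP^m\|_\beta\le\gamma\,\|\mu_1-\mu_2\|_\beta .
\]
The Jordan decomposition of $\mu_1-\mu_2$ extends this to all pairs in $\mathcal M$. So $\cP^m$ has a unique fixed point $\pi\in\mathcal M$. Since $\pi\cP$ is also a fixed point, $\pi\cP=\pi$. For $t=km+j$ with $0\le j<m$, we obtain
\[
\|\cP^t(x,\cdot)-\pi\|_{\tv}\le\gamma^k\,\|\cP^j(x,\cdot)-\pi\|_\beta\le C\gamma^k(1+V(x)),
\]
which is \eqref{eq:geo}.

\emph{Harris recurrence.} Let $\pi(A)>0$, and let $q(x)$ be the probability of visiting $A$ infinitely often from $x\in\cX$. Then $q=\cP^tq\to\int q\,d\pi$, so $q$ is constant. By L\'evy's zero--one law, $q(X_t)$ converges to the indicator of this event, so the constant is $0$ or $1$. It is at least $\lim_t\cP^t(x,A)=\pi(A)>0$, and hence equals $1$. This completes (ii).

\emph{Stationarity.} The invariant law $\pi$ gives a strictly stationary solution, which extends to $t\in\mathbb Z$ by Kolmogorov's theorem. It has $E\|Y_t\|\le E\tr Y_t\le\int V\,d\pi<\infty$. For any strictly stationary solution, \eqref{eq:lin} and Lemma \ref{lem:drift} give
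\[
\operatorname{dist}(Z_t,\cR)\le|\Phi^tZ_0|\longrightarrow0 .
\]
The law of the left side does not depend on $t$, so $Z_0\in\cR$ almost surely. Thus $X_0\in\cX$, and \eqref{eq:geo} forces its law to be $\pi$. Also, $\Psi^kZ_{t-k}\to0$ in probability as $k\to\infty$. Iterating \eqref{eq:filter} then shows that $Z_t$, and so $\Sigma_{t+1}$, is almost surely a function of $Y_t,Y_{t-1},\dots$. This proves (i).

\emph{Other initial values.} The subspaces $\{z:\Phi^tz\in\cR\}$ increase with $t$, and they stay constant once two consecutive ones agree. They are therefore constant from $t=d$ on. So if $x\in\bH_+\setminus\cX$, then $\Phi^t(x-\bar x)\notin\cR$ for every $t$, and $Z_t\notin\cR$ by \eqref{eq:lin}. We have just seen that $\pi(\bar x+\cR)=1$, and (iii) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:F}}

Let $\bQ_x$ be the law of $(Y_1,Y_2,\dots)$ when $X_0=x$, and put $\bQ_\mu=\int\bQ_x\,\mu(dx)$. As in Doukhan and Neumann (2019), we feed the same observations into two copies of the recursion, started at $x_1,x_2\in\bH_+$. By \eqref{eq:filter}, the two values of $\Sigma_t$ differ by $\ell(\Psi^{t-1}(x_1-x_2))$. The gradient of $\log\det$ is bounded on the convex set $\{D\succeq\Omega\}$. Hence the logarithm of \eqref{eq:F} is Lipschitz in $\Sigma_t\succeq\Omega$, uniformly in $y$. By Lemma \ref{lem:drift}, the log-likelihood ratio of $(Y_1,\dots,Y_N)$ under the two initial values is at most $C|x_1-x_2|$ in absolute value, uniformly in $N$. Using $1-e^{-a}\le a$ and letting $N\to\infty$, we get
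\begin{equation}\label{eq:lip}
\|\bQ_{x_1}-\bQ_{x_2}\|_{\tv}\le C|x_1-x_2| .
\end{equation}

Now start at $x\in\bH_+$. Put $e_t=\Phi^t(x-\bar x)$, $a_t=|e_t|$, and
\[
\widetilde X_t=\frac{X_t+(a_t\bar x-e_t)}{1+a_t}=\bar x+\frac{L_t(U_1,\dots,U_t)}{1+a_t}.
\]
The first expression lies in $\bH_+$, by the definition of $|\cdot|$. The second lies in $\bar x+\cR$ and has mean $\bar x$. Thus $\widetilde X_t\in\cX$ and $EV(\widetilde X_t)=V(\bar x)$. Moreover, $X_t-\widetilde X_t=(a_tZ_t+e_t)/(1+a_t)$, so \eqref{eq:drift} gives $E|X_t-\widetilde X_t|\le C_xa_t$.

Let $\mu$ and $\widetilde\mu$ be the laws of $X_t$ and $\widetilde X_t$. The law of $(Y_{t+k+1},Y_{t+k+2},\dots)$ is $\bQ_{\mu\cP^k}$, which is obtained from $\bQ_\mu$ by deleting the first $k$ coordinates. By \eqref{eq:lip} and \eqref{eq:geo},
\[
\|\bQ_{\mu\cP^k}-\bQ_\pi\|_{\tv}
\le\|\bQ_\mu-\bQ_{\widetilde\mu}\|_{\tv}+\|\widetilde\mu\cP^k-\pi\|_{\tv}
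\le C_x\,r^{\lfloor t/M\rfloor}+C\lambda^k .
\]
Taking $k=t$ and $k=t+1$ proves the theorem. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
\item Boussama, F., Fuchs, F. and Stelzer, R. (2011). Stationarity and geometric ergodicity of BEKK multivariate GARCH models. \emph{Stochastic Process. Appl.} 121, 2331--2360. Numbering as in arXiv:1106.0165.
\item Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.
\item Doukhan, P., Neumann, M. H. and Truquet, L. (2020). Stationarity and ergodic properties for some observation-driven models in random environments. arXiv:2007.07623.
\item Engle, R. F. and Kroner, K. F. (1995). Multivariate simultaneous generalized ARCH. \emph{Econometric Theory} 11, 122--150.
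\item Golosnoy, V., Gribisch, B. and Liesenfeld, R. (2012). The conditional autoregressive Wishart model for multivariate stock market volatility. \emph{J. Econometrics} 167, 211--223.
\item Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, Basel.
\item Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 223--259.
\item Meyn, S. P. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\item Mokkadem, A. (1990). Propri\'et\'es de m\'elange des processus autor\'egressifs polynomiaux. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 26, 219--260.
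\item Zhou, J., Jiang, F., Zhu, K. and Li, W. K. (2022). Time series models for realized covariance matrices based on the matrix-F distribution. \emph{Statist. Sinica} 32, 755--786. Numbering as in arXiv:1903.12077.
\end{list}

\end{document}
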